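\documentclass[reprint,amsmath,amssymb,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\id}{\openone}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Quantum Convolutional Neural Networks Lose a Logarithm on Locally-Easy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum Convolutional Neural Networks (QCNNs) have been argued to owe their success to locally-easy datasets, which low-bodyness measurements already classify. In this work we ask how well a QCNN can do on such data at best. On $n$ independent sites whose state depends on a parameter, local classical shadows collect Fisher information of order $n$. We determine how much a tree QCNN can deliver to its output, optimizing over all gates and all single-site encodings. For tracing out- and measurement-based QCNNs the answer is $(2/e+o(1))Rn/\log_2n$, where $R$ is the right logarithmic derivative Fisher information of one site. Arbitrary pooling channels raise the constant from $2/e$ to exactly $1$. With wires of any fixed dimension $D$ the answer is $\Theta(n/(\log n)^{1/(D-1)})$. The loss disappears precisely when $R$ is infinite, as it is for pure states. As a consequence, there is a locally-easy dataset that a one-body surrogate classifies from a single copy with vanishing error, while one run of any bounded-width tree QCNN is asymptotically no better than a guess.
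\end{abstract}

\maketitle

\section{Introduction}

Quantum Convolutional Neural Networks (QCNNs)~\cite{cong} classify an $n$-qubit state by repeatedly discarding half of its qubits. They avoid barren plateaus on weakly entangled inputs~\cite{pesah} and perform well on many benchmarks. Bermejo \emph{et al.}~\cite{bermejo} traced this success to the benchmarks being \emph{locally-easy}, meaning that low-bodyness observables determine the labels. They built surrogates from classical shadows~\cite{hkp} and found numerically that these do as well as QCNNs or better, with far fewer measurements. Related work has bounded the average error of such surrogates~\cite{angrisani}, counted their cost~\cite{chang}, and tested them on harder models~\cite{bespalova}.

These studies ask whether the surrogate can keep up with the QCNN. The reverse direction is not obvious either. A surrogate adds $n$ weak local signals in a classical register, whereas a QCNN must pass every partial sum through one qubit. The issue arises concretely in Appendix B of Ref.~\cite{bermejo}, where an optimal low-bodyness observable is found first and a QCNN is then compiled to imitate it. This leads to our question: \emph{How much of the information in a low-bodyness observable can survive the pooling layers?}

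In this work we answer the question for tree QCNNs on independent, identically distributed sites. With qubit wires the Fisher information of mixed inputs drops by a factor of order $\log n$, and we find the exact leading constant. With wires of dimension $D$ it drops by a factor of order $(\log n)^{1/(D-1)}$. The upper bounds hold at every point of the landscape, so no initialization or training method can avoid them.

The closest earlier results concern classical wires. Valiant~\cite{valiant} and Boppana~\cite{boppana} determined how well read-once formulas amplify a small bias. Kanoria and Montanari~\cite{km} proved subexponential error decay on relay trees, for binary messages and for a class of rules on larger alphabets. Jain, Koehler, Liu and Mossel~\cite{jklm} proved that message passing over any finite alphabet is weaker than belief propagation. They bound the fourth moment of the score, deduce that a sum of scores is nearly Gaussian, and use that quantizing a Gaussian loses a constant fraction of its variance. We borrow their fourth-moment strategy. Their last step fails for quantum wires, where the fraction lost per layer can be arbitrarily small. That a qubit can beat bounded classical memory at detecting a bias was shown, in a sequential setting, by Aaronson and Drucker~\cite{ad}. For trees of quantum channels we know of no earlier upper bound below the order $n$ given by data processing.

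Our proofs also use two ideas from quantum statistics. One is Matsumoto's representation of a quantum model by a classical one~\cite{matsumoto}. The other is Marvian's observation~\cite{marvian} that the right logarithmic derivative (RLD) Fisher information limits how pure a signal-carrying state can be made.

\section{Framework}

\subsection{Tree QCNNs}

Let $n=2^L$, and place the input sites at the leaves of a complete binary tree of depth $L$.

\begin{definition}[Tree QCNN]
A tree QCNN of width $D\geq2$ applies to each site an encoding channel with $D$-dimensional output. At each internal node it applies a channel from the two incoming $D$-dimensional wires to one outgoing $D$-dimensional wire. All channels may differ and may depend on $n$. The QCNN is \emph{standard} if $D=2$ and each internal channel is a two-qubit unitary followed by tracing out one qubit.
\end{definition}

The standard case is the architecture of Theorem 1 of Ref.~\cite{bermejo}, with a free choice of single-site encoding. It includes measurement-based pooling, in which the discarded qubit is measured and the outcome controls a unitary on its partner. Indeed, that operation equals a controlled unitary followed by a partial trace.

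\subsection{Locally-easy data and signal-to-noise ratio}

Let $\omega_\theta$ be a differentiable family of states of one site, which consists of a fixed number of qubits. Write $\omega=\omega_0$, and assume that the derivative $\dot\omega$ at $\theta=0$ is nonzero. The data are the states $\omega_\theta^{\otimes n}$, labeled by the sign of $\theta$. Commuting families describe classical data with independent noisy features.

We measure the quality of a network $\Phi$ by the best signal-to-noise ratio of its output at the decision boundary,
\begin{equation}\label{eq:snr}
\FC(\Phi)=\sup_O\frac{(\partial_\theta\langle O\rangle)^2}{\operatorname{Var}[O]}\bigg|_{\theta=0},
\end{equation}
where expectations are taken in $\Phi(\omega_\theta^{\otimes n})$. This is the quantum Fisher information of the output~\cite{bc}. As $\theta\to0$, the number of runs needed to separate $\theta$ from $-\theta$ with fixed confidence scales as $1/(\theta^2\FC)$. We write $F_D(n)$ for the supremum of $\FC$ over QCNNs of width $D$, and $F_{\rm st}(n)$ for the supremum over standard ones.

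These datasets are locally-easy in the strongest sense. The Pauli shadow estimate of the observable $\sum_i\dot\omega^{(i)}$ has slope $n\Tr[\dot\omega^2]$ and variance $O(n)$. A surrogate using only single-site terms therefore has signal-to-noise ratio $\Theta(n)$.

The performance of a QCNN turns out to be governed by the RLD Fisher information
\begin{equation}
R=\Tr[\dot\omega\,\omega^{-1}\dot\omega].
\end{equation}
The inverse is taken on the support of $\omega$, and $R=\infty$ if $\dot\omega$ is not supported there. Thus $R$ is finite for full-rank and for classical families, and infinite for pure ones.

\section{Quantifying the cost of pooling}

We now state the results and explain their origin. Formal statements and proofs are in the appendices.

\subsection{QCNNs with qubit wires}

\begin{result}\label{res:qubit}
If $R<\infty$, then
\begin{align}
F_{\rm st}(n)&=\Big(\frac2e+o(1)\Big)\frac{Rn}{\log_2n},\\
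F_2(n)&=(1+o(1))\frac{Rn}{\log_2n}.
\end{align}
If $R=\infty$, both quantities are $\Theta(n)$.
\end{result}

To see where the logarithm comes from, encode each site in a qubit that is close to $\ket0$, with excited population $\nu$ and with the signal stored in the coherence. Such a qubit can hold Fisher information of about $4\nu R$. Two of them behave like weak light pulses, so a balanced beam splitter adds their signals. This fails only when both are excited, which costs a fraction of about $2\nu$ per layer. The output then holds $4\nu Rn\,e^{-2\nu L}$, and the best choice is $\nu=1/(2L)$. The same gate is used at every node. For classical data, the encoding is an angle encoding with a small angle. Number-conserving rotations of this kind have also been used to concentrate coherence~\cite{stratton}.

The main content of Result~\ref{res:qubit} is that nothing does better. We show that in any competitive network, the nodes carrying almost all of the information must look like this beam splitter in almost every layer.

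\subsection{Wider QCNNs}

\begin{result}\label{res:wide}
If $R<\infty$, then for every fixed $D\geq2$,
\begin{equation}
F_D(n)=\Theta\big(n/(\log n)^{1/(D-1)}\big).
\end{equation}
\end{result}

Here the optimal order is attained by an oscillator truncated to $D$ levels, which loses a fraction of order $\nu^{D-1}$ per layer. For the upper bound, we use that the optimal observable of a wire is annihilated by a polynomial of degree $D$, while a sum of many independent observables is not. The RLD information prevents this discrepancy from being hidden in states of very small probability.

\subsection{Comparison with classical models}

\begin{result}\label{res:sep}
Let the two classes be $[(\id\pm\theta Z)/2]^{\otimes n}$ with $\theta=n^{-1/2}\log\log n$. One Pauli shadow determines the label with error $o(1)$. One run of any tree QCNN of fixed width has error $1/2-o(1)$.
\end{result}

QCNNs nevertheless use their narrow wires much better than classical networks of the same shape. For comparison we record the following adaptation of the method of Ref.~\cite{jklm}.

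\begin{result}\label{res:cl}
If $R<\infty$ and every wire carries one of $D$ classical symbols, then $\FC=O(n^{1-c_D})$ for some $c_D>0$.
\end{result}

\section{Discussion}

Ref.~\cite{bermejo} observed that surrogates are more economical than QCNNs during training. Our results show that on the simplest locally-easy data a gap remains after training, even if the global optimum is found. Near the decision boundary, a qubit QCNN consumes a factor of order $\log n$ more copies than a one-body surrogate. The results also give $R$ an operational meaning, as the exact rate at which a tree of qubit channels concentrates Fisher information.

There are several caveats. First, the bounds are per run. They limit sample efficiency, and do not prevent accurate classification when many runs are affordable. Second, we treat independent sites, and we do not claim that the logarithm explains the numerical gaps seen on ground-state benchmarks. Third, the proofs use the tree structure. They do not cover brickwork convolutions, whose gates connect neighboring subtrees at every scale. Whether those can remove the logarithm is open, as is the leading constant for $D\geq3$.

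\clearpage
\onecolumngrid
\appendix
\section*{Appendices}

Results~\ref{res:qubit} and~\ref{res:wide} follow from the next theorem.

\begin{theorem}\label{thm}
Let $n=2^L$, $\dot\omega\neq0$ and $R<\infty$. As $L\to\infty$,
\begin{equation}
\frac{L\,F_{\rm st}(n)}{n}\to\frac{2R}{e},\qquad \frac{L\,F_2(n)}{n}\to R,\qquad F_D(n)=\Theta\big(nL^{-1/(D-1)}\big)\quad\text{for each fixed }D\geq2.
\end{equation}
The constant in the last upper bound depends only on $D$ and on an upper bound for $s=\|\omega^{-1/2}\dot\omega\,\omega^{-1/2}\|$. If $R=\infty$, then $F_{\rm st}(n)$ and $F_D(n)$ are $\Theta(n)$.
\end{theorem}

Appendix~\ref{app:con} proves the lower bounds, and Appendices~\ref{app:tools}--\ref{app:qubit} prove the upper bounds. We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The depth $L$ is large. Constants $c,C>0$ and asymptotic estimates never depend on the network.

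We use the following standard facts~\cite{bc,petz}. If a state $\rho$ with eigenvalues $\lambda_i$ has derivative $\delta$, its Fisher information is $\Tr[\rho\Lambda^2]=\Tr[\delta\Lambda]$, where $\Lambda_{ij}=2\delta_{ij}/(\lambda_i+\lambda_j)$ solves $\delta=(\Lambda\rho+\rho\Lambda)/2$. It is additive on product states, does not increase under channels, and is at most $\Tr[\delta\rho^{-1}\delta]$.

\section{Optimal constructions}\label{app:con}

\subsection{Qubit wires}

Suppose that a qubit has state $\rho=\operatorname{diag}(1-\nu,\nu)$ and a derivative $\delta$ with real coherence $x=\bra1\delta\ket0$. Taking $O=X$ in Eq.~\eqref{eq:snr} shows that its Fisher information is at least $4x^2$.

\emph{Encoding.} Let $R<\infty$. For small $\epsilon$ put $A=\epsilon\,\dot\omega\,\omega^{-1}$ and $B=(\id-A^\dagger A)^{1/2}$. Apply the isometry $\psi\mapsto\ket0\otimes B\psi+\ket1\otimes A\psi$ and trace out the second factor. The image of an operator $M$ has excited population $\Tr[AMA^\dagger]$ and coherence $\Tr[AMB]$. Since $A\omega=\epsilon\dot\omega$ is traceless and $B=\id+O(\epsilon^2)$, the image of $\omega$ has population $\epsilon^2R$ and coherence $O(\epsilon^3)$. The image of $\dot\omega$ has coherence $\epsilon R+O(\epsilon^3)$. After a rotation by an angle $O(\epsilon^3)$ and a phase gate, we obtain a qubit as above with
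\begin{equation}
\nu=(1+o(1))\epsilon^2R,\qquad x^2=(1+o(1))R\nu\qquad(\epsilon\to0).
\end{equation}

\emph{Standard pooling.} Let $\ket{\psi_\pm}=(\ket{10}\pm\ket{01})/\sqrt2$. Use the gate taking $\ket{00},\ket{\psi_+},\ket{\psi_-},\ket{11}$ to $\ket{00},\ket{10},\ket{01},\ket{11}$, and keep the first qubit. The output state is diagonal with population $\nu(1-\nu)+\nu^2=\nu$. The input derivative $\delta'=\delta\otimes\rho+\rho\otimes\delta$ commutes with the swap, so the new coherence is
\begin{equation}
\bra{\psi_+}\delta'\ket{00}+\bra{11}\delta'\ket{\psi_-}=\sqrt2(1-\nu)x.
\end{equation}
Hence $\FC\geq4nx^2(1-\nu)^{2L}$. For $\nu\sim1/(2L)$ this is $(2/e+o(1))Rn/L$.

\emph{General pooling.} Use instead the Kraus operators $\ket0\bra{00}+\ket1\bra{\psi_+}$, $\ket0\bra{\psi_-}$ and $\ket0\bra{11}$. Now $\nu_{j+1}=\nu_j(1-\nu_j)$ and $x_{j+1}=\sqrt2(1-\nu_j)x_j$. Thus $x_L=\sqrt n\,x_0\nu_L/\nu_0$ and $1/\nu_{j+1}=1/\nu_j+1/(1-\nu_j)$. For $\nu_0\sim1/L$ we get $\nu_L\sim1/(2L)$ and $\FC\geq4x_L^2=(1+o(1))Rn/L$.

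\emph{The case $R=\infty$.} Positivity for both signs of $\theta$ forces the block of $\dot\omega$ on $\ker\omega$ to vanish. So there are unit vectors $u$ in the support and $w$ in the kernel with $\bra w\dot\omega\ket u>0$. Encode with the Kraus operators $\ket0\bra u+\ket1\bra w$ and $\ket0\bra e$, where $e$ runs over an orthonormal basis of $\{u,w\}^\perp$. Then $\nu=0$ and $x>0$, and standard pooling gives $\FC\geq4nx^2$. Data processing gives the matching bound $O(n)$.

\subsection{Wires of dimension $D$}

Regard a wire as the levels $0,\dots,D-1$ of an oscillator. Let $H$ be the restriction of $a+a^\dagger$ to these levels, and put
\begin{equation}
\nu=(2D^2L)^{-1/(D-1)},\qquad \tau\propto\sum_{k<D}\nu^k\ket k\bra k,\qquad \xi_0=\tau^{1/2}H\tau^{1/2},
\end{equation}
with $\Tr\tau=1$. Choose $Q\propto\dot\omega-\Tr[\omega\dot\omega]\id$ with $\|Q\|=1$. To encode, measure $\{(\id\pm Q)/2\}$ and prepare the state $\tau\pm\xi_0/\|H\|$. The wire then has state $\tau$ and derivative $b\,\xi_0$, where $b\neq0$ does not depend on $L$.

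Let $P$ project two wires onto total excitation number at most $D-1$. Let $U$ be the beam splitter $a_{1,2}\mapsto(a_1\pm a_2)/\sqrt2$. The operator $W=UP$ is real and Hermitian, and it commutes with $\tau\otimes\tau$. Pool with
\begin{equation}
M\mapsto\Tr_2[WMW]+\Tr[(\id-P)M]\,\sigma,
\end{equation}
where $\sigma$ is the state proportional to $\Tr_2[(\id-P)(\tau\otimes\tau)]$. This channel maps $\tau\otimes\tau$ to $\tau$.

Consider real symmetric matrices $\xi$ supported on the two diagonals adjacent to the main one. Swapping the inputs of $U$ only applies a parity operator to the discarded wire. The channel therefore maps $\xi\otimes\tau+\tau\otimes\xi$ to $\sqrt2\,\AC\xi$, where $\AC\xi=\sqrt2\Tr_2[W(\xi\otimes\tau)W]$. By number conservation $\AC$ preserves this space of matrices. Since $W$ is Hermitian and commutes with $\tau\otimes\tau$, the map $\AC$ is self-adjoint for $\langle\xi,\xi'\rangle=\Tr[\tau^{-1/2}\xi\tau^{-1/2}\xi']$.

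From $W(H\otimes\id+\id\otimes H)W=\sqrt2P(H\otimes\id)P$ we get $\AC\xi_0=\Tr_2[P(\xi_0\otimes\tau)P]$. So $\AC$ multiplies the $(k+1,k)$ entry of $\xi_0$ by the probability that $\tau$ has at most $D-2-k$ excitations, which is at least $1-\nu^{D-1-k}$. This entry and its transpose carry at most a fraction $(k+1)\nu^k$ of $\langle\xi_0,\xi_0\rangle$. Hence
\begin{equation}
\langle\xi_0,\AC\xi_0\rangle\geq(1-D^2\nu^{D-1})\langle\xi_0,\xi_0\rangle=\Big(1-\frac1{2L}\Big)\langle\xi_0,\xi_0\rangle.
\end{equation}
Jensen's inequality for the spectral measure gives $\langle\AC^L\xi_0,\AC^L\xi_0\rangle\geq\langle\xi_0,\xi_0\rangle/4$. The Fisher information of a derivative $\xi$ is $\frac{2\sqrt\nu}{1+\nu}\langle\xi,\xi\rangle$, and $\langle\xi_0,\xi_0\rangle\geq2\sqrt\nu/D$. We conclude that $\FC\geq b^2\nu n/(2D)$, as required.

\section{Tools for the upper bounds}\label{app:tools}

Fix a network of depth $L$, and assume $R<\infty$. Let $\rho_v$ be the state leaving node $v$ at $\theta=0$. We restrict each wire to the support of $\rho_v$. Lemma~\ref{lem:reg} will attach to $v$ a traceless Hermitian matrix $\delta_v$, which is a regularized derivative. In terms of it, define $\Lambda_v$ by $\delta_v=(\Lambda_v\rho_v+\rho_v\Lambda_v)/2$, and put
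\begin{equation}
\Gamma_v=\delta_v\rho_v^{-1},\quad Y_v=\rho_v^{-1/2}\Lambda_v\rho_v^{1/2},\quad f_v=\Tr[\rho_v\Lambda_v^2],\quad r_v=\Tr[\delta_v\rho_v^{-1}\delta_v],\quad m_v=\Tr[\rho_v\Lambda_v^4].
\end{equation}
Leaves have height $0$. We write $\bar f_j,\bar r_j,\bar m_j$ for averages over the nodes of height $j$.

A \emph{block} consists of a node $u$ and its $K=2^k$ descendants $i=1,\dots,K$ lying $k$ levels below it. A \emph{merge} is a block with $K=2$. For a block, let $\hat f,\hat r,\hat m$ be the averages over the $K$ inputs, and let $V$ be a Stinespring isometry of the channel from these inputs to $u$. Put
\begin{gather}
\varrho=\bigotimes_i\rho_i,\qquad \Lambda=K^{-1/2}\sum_i\Lambda_i,\qquad \Gamma=K^{-1/2}\sum_i\Gamma_i,\qquad \Delta=V\Lambda-\Lambda_uV,\nonumber\\
\ell=\|\Delta\varrho^{1/2}\|_2^2,\qquad \ell'=\|(V\Gamma-\Gamma_uV)\varrho^{1/2}\|_2^2.
\end{gather}
The $\Lambda_i$ commute, and in the state $\varrho$ they are independent centered random variables.

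\begin{lemma}\label{lem:reg}
There are $T=C\sqrt{\log L}$ and a choice of the $\delta_v$ with the following properties.
\begin{enumerate}
\item[(i)] If $v$ has height $j$, then $f_v$ is within $O(L^{-10})$ of $2^{-j}$ times the Fisher information at $v$. Moreover $f_v\leq r_v\leq R$.
\item[(ii)] $\|\Lambda_v\|\leq\|Y_v\|\leq2DT$ and $\|\rho_v^{-1/2}\Lambda_v\rho_v\|_2^2\leq4R$.
\item[(iii)] Every block satisfies $f_u=\hat f-\ell+O(L^{-10})$ and $r_u=\hat r-\ell'+O(L^{-10})$, uniformly in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Following Ref.~\cite{matsumoto}, diagonalize $\omega^{-1/2}\dot\omega\,\omega^{-1/2}=\sum_\alpha s_\alpha\ket\alpha\bra\alpha$ on the support of $\omega$. Write $\omega^{1/2}\ket\alpha\bra\alpha\omega^{1/2}=p_\alpha\sigma_\alpha$ with $\sigma_\alpha$ a state. If $\alpha$ is drawn from $p$, then
\begin{equation}
\omega=\E\sigma_\alpha,\qquad\dot\omega=\E s_\alpha\sigma_\alpha,\qquad\E s_\alpha=0,\qquad\E s_\alpha^2=R,\qquad|s_\alpha|\leq s.
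\end{equation}
Draw an independent label at each leaf and feed the states $\sigma_\alpha$ to the network. Let $\sigma_v$ be the resulting random state at $v$, and let $S_v$ be $2^{-j/2}$ times the sum of the $s_\alpha$ below $v$. Then $\rho_v=\E\sigma_v$, and the derivative at $v$ is $2^{j/2}\E S_v\sigma_v$.

Let $\tilde S_v$ be $S_v1_{\{|S_v|\leq T/2\}}$ minus its mean, and set $\delta_v=\E\tilde S_v\sigma_v$. We have $|\tilde S_v|\leq T$ and $\E\tilde S_v^2\leq R$. For a suitable $C$, Hoeffding's inequality gives $\E(S_v-\tilde S_v)^2\leq L^{-20}$.

For any real random variable $G$, the matrix $M=\E G\sigma_v$ satisfies
\begin{equation}\label{eq:schur}
\Tr[M\rho_v^{-1}M]\leq\E G^2,
\end{equation}
as one sees by taking a Schur complement in $\E\big[\big(\begin{smallmatrix}1&G\\G&G^2\end{smallmatrix}\big)\otimes\sigma_v\big]\geq0$. The square root of the Fisher information is a norm on derivatives. So Eq.~\eqref{eq:schur}, with $G=\tilde S_v$ and $G=S_v-\tilde S_v$, proves (i).

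Since $-T\rho_v\leq\delta_v\leq T\rho_v$, in the eigenbasis of $\rho_v$ we have $|\delta_{ab}|\leq T\sqrt{\lambda_a\lambda_b}$. Every entry of $Y_v$ therefore has modulus at most $2T$. Also, $\|\Lambda_v\|$ is the spectral radius of $Y_v$. Finally, $\sum_{a,b}|\Lambda_{ab}|^2\lambda_b^2/\lambda_a\leq4\sum_{a,b}|\delta_{ab}|^2/\lambda_a=4r_v$. This proves (ii).

For (iii), note that $(\Lambda\varrho+\varrho\Lambda)/2=\Gamma\varrho$. The block maps this operator to $\delta_u+M$, where $M=\E G\sigma_u$ and $G=K^{-1/2}\sum_i\tilde S_i-\tilde S_u$. The errors $S_i-\tilde S_i$ are independent and centered, so $\E G^2\leq4L^{-20}$. Expanding the squares gives
\begin{equation}
\ell=\hat f+f_u-2\Tr[(\delta_u+M)\Lambda_u],\qquad \ell'=\hat r+r_u-2\operatorname{Re}\Tr[(\delta_u+M)\Gamma_u^\dagger].
\end{equation}
Here $\Tr[\delta_u\Lambda_u]=f_u$ and $\Tr[\delta_u\Gamma_u^\dagger]=r_u$. By Cauchy--Schwarz, both traces involving $M$ have modulus at most $(R\,\E G^2)^{1/2}$.
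\end{proof}

From now on we use only the conclusions of Lemma~\ref{lem:reg}. They remain true with $s^2$ in place of $R$, which gives the uniformity claimed in Theorem~\ref{thm}.

\begin{lemma}\label{lem:four}
Suppose that $\eta\geq1/L$ and that $f_v\leq\eta$ for all nodes of height at least $j_0$. Then $\sum_{j=j_0}^L\bar m_j\leq C(L\eta^2+T^2\eta)$.
\end{lemma}

\begin{proof}
For a merge we have
\begin{equation}\label{eq:square}
V\Lambda^2-\Lambda_u^2V=\Delta\Lambda+\Lambda_u\Delta,\qquad \Delta\Lambda\varrho^{1/2}=\Delta\varrho^{1/2}(Y_1+Y_2)/\sqrt2.
\end{equation}
Hence $\sqrt{m_u}\leq\|\Lambda^2\varrho^{1/2}\|_2+CT\sqrt\ell$. Independence gives $\|\Lambda^2\varrho^{1/2}\|_2^2=(m_1+m_2+6f_1f_2)/4$. Using $(a+b)^2\leq\frac32a^2+3b^2$ and averaging over a level, we get
\begin{equation}
\bar m_{j+1}\leq\tfrac34\bar m_j+\tfrac94\eta^2+CT^2\big(\bar f_j-\bar f_{j+1}+O(L^{-10})\big).
\end{equation}
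Sum over $j$ and use $\bar m_{j_0}\leq(2DT)^2\eta$.
\end{proof}

\section{Upper bound for $D\geq3$}\label{app:wide}

\subsection{The loss in one block}

\begin{lemma}\label{lem:block}
For every $C_0$ there are $k$ and $c>0$, depending only on $C_0$, $D$ and $R$, with the following property. If a block with $K=2^k$ inputs has $\hat f>0$, $\max_if_i\leq C_0\hat f$ and $\hat m\leq C_0\hat f^2$, then $\ell\geq c\hat f^D$.
\end{lemma}

\begin{proof}
Put $X_i=\Lambda_i/\hat f^{1/2}$ and $X=K^{-1/2}\sum_iX_i$, and let $\E$ denote expectation in $\varrho$. The variances $v_i=\E X_i^2$ are at most $C_0$ and sum to $K$, and $\sum_i\E X_i^4\leq C_0K$. For $0\leq j\leq D$ define
\begin{equation}
U_j=K^{-j/2}\sum X_{i_1}\cdots X_{i_j},
\end{equation}
where sums run over tuples of distinct indices and $U_0=\id$. These variables are orthogonal, and $\E U_j^2=j!\,(1+O(1/K))$. For $j<D$, direct multiplication gives $XU_j=U_{j+1}+jU_{j-1}+E_j$, where $E_0=0$ and
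\begin{equation}
E_j=jK^{-(j+1)/2}\Big[\sum(X_{i_1}^2-v_{i_1})X_{i_2}\cdots X_{i_j}-\sum(v_{i_2}+\dots+v_{i_j})X_{i_2}\cdots X_{i_j}\Big].
\end{equation}
Within each sum, terms with different index sets are orthogonal. Therefore $\E E_j^2=O(1/K)$. The implied constants so far depend only on $C_0$ and $D$.

Write $\Lambda_u/\hat f^{1/2}=\sum_a\mu_aP_a$, with at most $D$ spectral projections $P_a$. Recall that the Hermite polynomials satisfy $t\,{\rm He}_j={\rm He}_{j+1}+j\,{\rm He}_{j-1}$. Let $q=\sum_{j\leq D}\beta_j{\rm He}_j$ be the multiple of $\prod_a(t-\mu_a)$ with $\sum_j\beta_j^2=1$, and expand $q/(t-\mu_a)=\sum_{j<D}\zeta_{aj}{\rm He}_j$. On polynomials of bounded degree, compactness gives $\|gh\|\geq c\|g\|\|h\|$ for the Euclidean norm of the Hermite coefficients. Since $\|t-\mu_a\|\geq1$, the $\zeta_{aj}$ are bounded in terms of $D$ alone.

Set $Q=\sum_j\beta_jU_j$. Comparing the two recurrences gives $Q=\sum_{j<D}\zeta_{aj}[(X-\mu_a)U_j-E_j]$ for each $a$. Since $P_aV(X-\mu_a)=\hat f^{-1/2}P_a\Delta$, we obtain
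\begin{equation}\label{eq:key}
P_aVQ=\sum_{j<D}\zeta_{aj}\big[\hat f^{-1/2}P_a\Delta U_j-P_aVE_j\big].
\end{equation}

Let $\Pi_i$ project onto the eigenvalues of $\rho_i$ that are at least $\epsilon$. Put $\Pi=\bigotimes_i\Pi_i$ and $\Omega=\varrho^{1/2}\Pi$. We multiply Eq.~\eqref{eq:key} on the right by $\Omega$ and estimate its three parts.

First, $\Tr[\varrho(\id-\Pi)]\leq KD\epsilon$, so Cauchy--Schwarz gives $\|Q\Omega\|_2^2\geq\E Q^2-(KD\epsilon\,\E Q^4)^{1/2}$. For large $K$ we have $\E Q^2\geq1/2$. As $Q$ is multilinear, $\E Q^4$ is bounded in terms of $K$, $C_0$ and $D$. We can thus choose $\epsilon=\epsilon(K,C_0,D)$ so that $\|Q\Omega\|_2\geq1/2$.

Second, $\|E_j\Omega\|_2\leq\|E_j\varrho^{1/2}\|_2=O(K^{-1/2})$.

Third, Lemma~\ref{lem:reg}(ii) gives $\|\rho_i^{-1/2}X_i\rho_i^{1/2}\Pi_i\|\leq2(R/\epsilon\hat f)^{1/2}$. Each term of $U_j$ acts on $j$ distinct wires, and $\hat f\leq R$. So for $j<D$,
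\begin{equation}
\|\Delta U_j\Omega\|_2\leq\sqrt\ell\;\|\varrho^{-1/2}U_j\Omega\|\leq C_K\sqrt\ell\,\hat f^{-(D-1)/2}.
\end{equation}

Summing over $a$ now gives $1/2\leq C_K'(\ell/\hat f^D)^{1/2}+C'K^{-1/2}$, where $C'$ does not depend on $K$. Choose $K$ so that the last term is at most $1/4$.
\end{proof}

\subsection{Summing over the layers}

Let $\gamma=1/(D-1)\leq1/2$ and $\eta_l=2^{-l}F_D(2^l)$. By data processing, $\eta_l$ is nonincreasing. We claim that for all large $l$,
\begin{equation}\label{eq:alt}
\eta_{2l}\leq\eta_l/4\qquad\text{or}\qquad\eta_l\leq Cl^{-\gamma}.
\end{equation}
Given this, the numbers $b_i=2^{i\gamma}\eta_{2^i}$ eventually satisfy $b_{i+1}\leq\max(b_i/2,2C)$. They are therefore bounded, and monotonicity gives $\eta_L=O(L^{-\gamma})$.

To prove the claim, assume $\eta_{2l}>\eta_l/4$ and $\eta_l\geq l^{-\gamma}$. Take a network of depth $L=2l$ with $2^{-L}\FC>\eta_l/4$, and put $\eta=2\eta_l$. By Lemma~\ref{lem:reg}, at all heights $j\geq l$ we have $f_v\leq\eta$ and $\bar f_j\geq\eta/9$. Since $l\eta\geq\sqrt l\geq T^2$, Lemma~\ref{lem:four} gives $\sum_{j\geq l}\bar m_j\leq C_1l\eta^2$. So at least $l/2$ heights $j\in[l,2l)$ satisfy $\bar m_j\leq2C_1\eta^2$.

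Take $k$ from Lemma~\ref{lem:block} with $C_0=\max(18,\,72\cdot18^2C_1)$. For one of these heights with $j\leq2l-k$, consider a uniformly random block whose inputs have height $j$. It has $\hat f\geq\eta/18$ with probability at least $1/18$. It has $\hat m>72C_1\eta^2$ with probability at most $1/36$. So Lemma~\ref{lem:block} applies with probability at least $1/36$, and
\begin{equation}
\bar f_j-\bar f_{j+k}\geq c\eta^D-O(L^{-10}).
\end{equation}
For the remaining $j\in[l,2l-k]$ this difference is at least $-O(L^{-10})$. The sum of all the differences is at most $k\eta$. Thus $(l/2-k)c\eta^D\leq k\eta+O(L^{-9})$, which proves Eq.~\eqref{eq:alt}. \qed

\section{Sharp upper bounds for qubit wires}\label{app:qubit}

Let $D=2$. Put $\kappa=2$ if the network is standard, and $\kappa=1$ otherwise.

\subsection{Most of the information passes through regular merges}

For a merge, let $q(t)=t^2-t\Tr\Lambda_u+\text{const}$ be the quadratic that annihilates $\Lambda_u$. By Eq.~\eqref{eq:square}, $Vq(\Lambda)=\Delta\Lambda+(\Lambda_u-\Tr\Lambda_u)\Delta$, and $\|\Lambda_u-\Tr\Lambda_u\|\leq\|\Lambda_u\|$. The variable $q(\Lambda)$ equals $\Lambda_1\Lambda_2$ plus functions of a single $\Lambda_i$, which are orthogonal to $\Lambda_1\Lambda_2$. Its second moment is thus at least $f_1f_2$, and
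\begin{equation}\label{eq:crude}
f_1f_2\leq\ell\,\big(\|Y_1\|+\|Y_2\|+\|Y_u\|\big)^2\leq144\,T^2\ell.
\end{equation}
The function $(f_1+f_2)/2-f_1f_2/(144T^2)$ is increasing in each argument on $[0,R]^2$. So the largest value $M_j$ of $f_v$ at height $j$ obeys $M_{j+1}\leq M_j-M_j^2/(144T^2)+O(L^{-10})$. While $M_j\geq L^{-2}$, its reciprocal grows by at least $1/(288T^2)$ per level, and afterwards $M_j$ stays below $2L^{-2}$. Hence $M_j\leq CT^2/j$.

Put $\lambda=\log L$ and $j_0=\lceil L/\lambda\rceil$. Then $f_v\leq\eta:=C\lambda^2/L$ at all heights from $j_0$ on. Choose a random merge by picking its input height uniformly in $[j_0,L)$ and then its position uniformly. We have
\begin{equation}\label{eq:avg}
\E\big[L^2\ell+L\ell'+L^3(f_1-f_2)^2+L(r_1-r_2)^2+L^2(m_1+m_2+m_u)\big]\leq C\lambda^4.
\end{equation}
Indeed, the first two terms telescope by Lemma~\ref{lem:reg}(iii). The next two telescope because $g_u^2\leq\frac12(g_1^2+g_2^2)-\frac14(g_1-g_2)^2+O(L^{-10})$ for $g=f$ and for $g=r$. The last is bounded by Lemma~\ref{lem:four}.

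Call a merge \emph{regular} if the bracket in Eq.~\eqref{eq:avg} is at most $\lambda^8$ and $\hat f\geq1/(\lambda L)$. Markov's inequality gives
\begin{equation}\label{eq:irr}
\E\big[\hat f\,1_{\text{not regular}}\big]\leq C\eta\lambda^{-4}+\frac1{\lambda L}=O\Big(\frac1{\lambda L}\Big).
\end{equation}

\subsection{Regular merges are beam splitters}

\begin{lemma}\label{lem:rigid}
Uniformly over regular merges, $\hat f/\hat r=o(1)$ and
\begin{equation}
\ell\geq(1-o(1))\frac{\hat f^2}{2\hat r},\qquad \ell'\geq(1-o(1))\frac{\kappa\hat f}{4}.
\end{equation}
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to an additive error of norm $O(L^{-c})$, with $c>0$ an absolute constant. Such errors remain of this form after multiplication by $L^{o(1)}$. Regularity gives $\hat f=L^{-1+o(1)}$ and $f_v/\hat f\approx1$ for $v=1,2,u$. It also shows that $r_1,r_2,r_u$ differ by at most $L^{-1/2+o(1)}$.

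\emph{Step 1: the three wires.} Each wire has $f>0$, so its support is two-dimensional. Choose its basis so that, with $0<\nu\leq1/2$ and $x\geq0$,
\begin{equation}
\rho=\begin{pmatrix}1-\nu&0\\0&\nu\end{pmatrix},\quad
\delta=\begin{pmatrix}-d&x\\x&d\end{pmatrix},\quad
\Lambda_v=\begin{pmatrix}-\frac d{1-\nu}&2x\\2x&\frac d\nu\end{pmatrix},\quad
\Gamma_v=\begin{pmatrix}-\frac d{1-\nu}&\frac x\nu\\\frac x{1-\nu}&\frac d\nu\end{pmatrix}.
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:bloch}
f=4x^2+\frac{d^2}{\nu(1-\nu)},\qquad r=\frac{x^2+d^2}{\nu(1-\nu)}\leq\frac f{2\nu},\qquad m\geq\frac{d^4}{\nu^3},\qquad m\geq2x^2(\Tr\Lambda_v)^2,\qquad \|Y_v\|^2\leq8r+\frac{2d^2}{\nu^2}.
\end{equation}
The two bounds on $m$ come from the entries $\bra1\Lambda_v^2\ket1$ and $\bra1\Lambda_v^2\ket0$.

It follows that $f\leq4R\nu+2\sqrt{\nu m}$. Since $m\leq L^{-2+o(1)}$, this forces $\nu\geq L^{-1-o(1)}$. Hence $d^2/\nu^2\leq\sqrt{m/\nu}\leq L^{-1/2+o(1)}$. On the other hand, the first inequality in Eq.~\eqref{eq:crude} and $\ell\leq L^{-2+o(1)}$ show that one of the three $\|Y_v\|$ is at least $L^{-o(1)}$. So one of the $r_v$ is at least $L^{-o(1)}$. Therefore $\hat r\geq L^{-o(1)}$ and $r_v/\hat r\approx1$ for all three wires. In particular $\hat f/\hat r=o(1)$.

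Now Eq.~\eqref{eq:bloch} gives $\nu\leq f/(2r)\leq L^{-1+o(1)}$ and $d^2/\nu\leq\sqrt{\nu m}\leq L^{-3/2+o(1)}$. The contributions of $d$ to $f$ and $r$ are thus negligible. Put $\nu_*=\hat f/(4\hat r)$ and $g=\hat f^{1/2}/(2\nu_*)=L^{1/2+o(1)}$. With $X$ the Pauli matrix, all three wires satisfy
\begin{equation}\label{eq:form}
\nu_v/\nu_*\approx1,\qquad \Lambda_v/\hat f^{1/2}\approx X+t_v\ket1\bra1,\qquad \Gamma_v/g\approx\ket0\bra1.
\end{equation}
Here $t_v=\Tr\Lambda_v/\hat f^{1/2}$, and $|t_v|\leq L^{o(1)}$ by the second bound on $m$.

\emph{Step 2: the channel.} The state $\varrho$ is diagonal in the product basis, with weights $\varrho_e$. In this basis
\begin{equation}\label{eq:weights}
\nu_u=\sum_e\varrho_e\|\bra1V\ket e\|^2,\qquad \ell=\sum_e\varrho_e\|\Delta\ket e\|^2,
\end{equation}
where $\bra1$ acts on the outgoing wire. Both $\varrho_{01}$ and $\varrho_{10}$ are at least $(1-O(L^{-c}))\nu_*$. After lowering them to this common value, we may replace $\ket{01},\ket{10}$ by $\ket{\psi_\pm}$ in lower bounds for either sum.

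The term $e=00$ of the first sum shows that $V\ket{00}\approx\ket0\ket a$ for a unit vector $a$ of the environment. The same term of the second sum shows that $\Delta\ket{00}/\hat f^{1/2}\approx0$. By Eq.~\eqref{eq:form}, this says that $V\ket{\psi_+}\approx\ket1\ket a$. The term $\psi_+$ then accounts for all but a fraction $O(L^{-c})$ of $\nu_u$. Hence $V\ket{\psi_-}\approx\ket0\ket b$ for a unit vector $b$. Since $V$ is an isometry, $\langle a|b\rangle\approx0$.

\emph{Step 3: the losses.} We have $\bra{11}\Lambda\ket{\psi_+}/\hat f^{1/2}\approx1$, whereas
\begin{equation}
\Lambda_uV\ket{\psi_+}/\hat f^{1/2}\approx\ket0\ket a+t_u\ket1\ket a\approx V(\ket{00}+t_u\ket{\psi_+}).
\end{equation}
So the component of $\Delta\ket{\psi_+}/\hat f^{1/2}$ along $V\ket{11}$ is $\approx1$.

Next, $X\otimes\id+\id\otimes X$ annihilates $\ket{\psi_-}$. Thus $V\Lambda\ket{\psi_-}/\hat f^{1/2}$ is $\approx$ a combination of $\ket1\ket a$ and $\ket0\ket b$ with coefficients at most $L^{o(1)}$. Also $\Lambda_uV\ket{\psi_-}/\hat f^{1/2}\approx\ket1\ket b$. So the component of $\Delta\ket{\psi_-}/\hat f^{1/2}$ along $\ket1\ket b$ is $\approx-1$. Equation~\eqref{eq:weights} now gives $\ell\geq(2-o(1))\nu_*\hat f$, which is the first bound.

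Finally, Eq.~\eqref{eq:form} gives
\begin{equation}
(V\Gamma-\Gamma_uV)\ket{11}/g\approx\ket1\ket a-\ket0\otimes\bra1V\ket{11}.
\end{equation}
The squared norm of the right side is $1+\|\bra1V\ket{11}\|^2$. In a standard network $V$ is a two-qubit unitary, so Step 2 forces $V\ket{11}\approx\ket1\ket b$ up to a phase. In both cases the squared norm is at least $\kappa-o(1)$. Hence $\ell'\geq(\kappa-o(1))\nu_1\nu_2g^2=(\kappa-o(1))\hat f/4$.
\end{proof}

\subsection{Summing over the layers}

Let $f_*=\min_{j_0\leq j\leq L}\bar f_j$. By Lemma~\ref{lem:reg}, $\FC/n=f_*+O(L^{-10})$. We may assume $f_*\geq R/(2L)$, since otherwise both upper bounds already hold.

By Eq.~\eqref{eq:irr}, at $(1-o(1))L$ heights $j\in[j_0,L)$ the regular merges contribute a fraction $1-o(1)$ of $\bar f_j$. At such a height, average Lemma~\ref{lem:rigid} over the level and apply Cauchy--Schwarz to $\hat f^2/\hat r$. For a common factor $\alpha=1-o(1)$, we get
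\begin{equation}\label{eq:flow}
\bar f_{j+1}\leq(1-2z_j)\bar f_j,\qquad \bar r_{j+1}\leq(1-\kappa z_j)\bar r_j,\qquad z_j=\frac{\alpha\bar f_j}{4\bar r_j}=o(1).
\end{equation}

Define two functions on $[0,1]$ by
\begin{equation}
h_1(y)=\begin{cases}1,&y\leq1/2,\\4y(1-y),&y\geq1/2,\end{cases}\qquad\quad
h_2(y)=\begin{cases}2/e,&y\leq e^{-1/2},\\-4y^2\ln y,&y\geq e^{-1/2}.\end{cases}
\end{equation}
The function $h=h_\kappa$ is nonnegative, nonincreasing, concave and continuously differentiable. It satisfies $\kappa h(y)-yh'(y)\geq4y^2$, with equality on its second piece.

Put $y_j=(f_*/\bar f_j)^{1/2}$ and $H_j=\bar r_jh(y_j)$. Where Eq.~\eqref{eq:flow} holds, $y_{j+1}\geq(1+z_j)y_j$. Concavity then gives
\begin{equation}
H_{j+1}\leq(1-\kappa z_j)\bar r_j\big[h(y_j)+z_jy_jh'(y_j)\big]\leq H_j-(1-\kappa z_j)\,4z_j\bar r_jy_j^2=H_j-(1-o(1))f_*.
\end{equation}
At the other heights, Lemma~\ref{lem:reg}(iii) gives $H_{j+1}\leq H_j+O(L^{-9})$. Since $H_{j_0}\leq Rh(0)$ and $H_L\geq0$, we obtain $Lf_*\leq(1+o(1))Rh(0)$. As $h_1(0)=1$ and $h_2(0)=2/e$, this completes the proof of Theorem~\ref{thm}. \qed

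\section{Proofs of Results~\ref{res:sep} and~\ref{res:cl}}

\begin{proof}[Proof of Result~\ref{res:sep}]
The shadow estimate of $\sum_iZ_i$ has mean $\pm n\theta$ and variance at most $3n$. Its sign is therefore wrong with probability at most $3/(n\theta^2)=o(1)$.

For the QCNN, apply Theorem~\ref{thm} at each base point $t\in[-\theta,\theta]$, where $s\leq2$. Equation~\eqref{eq:snr} shows that the derivative of the output has trace norm at most $\sqrt\FC$. Integrating over $t$, the two outputs differ in trace norm by at most $C\theta\sqrt n\,L^{-1/(2D-2)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:cl}]
Let $Z_v$ be the score of the message at $v$, and let $I_v=\E Z_v^2$. At the leaves $|Z_v|\leq s$. In a block, $Z_u$ is the conditional expectation of $\sum_iZ_i$ given the outgoing message, so it takes at most $D$ values. Put $I=\sum_iI_i$.

By the Berry--Esseen theorem there are $\beta,\chi\in(0,1)$, depending only on $D$, with the following property. If $\sum_i\E Z_i^4\leq\beta I^2$, then $\sum_iZ_i$ has mean squared distance at least $\chi I$ from every set of $D$ points. In that case $I_u\leq(1-\chi)I$.

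Define $\Psi_v=I_v+\frac\chi4(\E Z_v^4)^{1/2}$ and $\Psi=\max_i\Psi_i$. Jensen's inequality gives $\E Z_u^4\leq\sum_i\E Z_i^4+3I^2$, so
\begin{equation}
\Psi_u\leq I_u+\chi I/2+\sqrt K\,\Psi.
\end{equation}
If $I\leq K\Psi/4$, the first two terms sum to at most $3K\Psi/8$. Otherwise $\sum_i\E Z_i^4\leq256I^2/(K\chi^2)$, which is at most $\beta I^2$ for large $K$. The first two terms then sum to at most $(1-\chi/2)K\Psi$. For a sufficiently large fixed $K$, both cases give $\Psi_u\leq(1-\chi/4)K\Psi$. Iterating over the tree proves the claim.
\end{proof}

\end{document}
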